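# Memory Chooses the Features: Steady States of Constant Stepsize SGD on Overparameterized Networks With Markovian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strongly monotone stochastic approximation with constant stepsize $\alpha$, Markovian data and a nonlinear update shift the steady state by $O(\alpha)$. We show that in overparameterized networks the same interaction decides which solution is learned, and we determine how far its power extends.

Fix a distribution on $n$ inputs in $\mathbb R^p$ with noisy labels, and train both layers of a two-layer network of width $m$. The data may come from any uniformly ergodic Markov chain that has this marginal and does not depend on $\alpha$. Suppose that the inputs and hidden weights are generic and that $n\ge 10p\sqrt m+5p^2$. We prove that an interpolating network is a stable steady state for some such chain if and only if its outer layer minimizes an explicit weighted norm among the interpolating outer layers. Thus memory can select almost any interpolant when $m\le n$. When $m\ge n$ it can select almost any hidden layer, but the outer layer is then forced. The admissible width, of order $n^2$, is optimal for fixed $p$.

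The selecting chain only sorts an i.i.d. stream in windows of bounded length. The iterates converge locally to the selected point, fluctuate on the scale $\sqrt\alpha$, and stay near it for $e^{c/\alpha}$ steps. Averaging and extrapolation do not remove the effect.

## 1 Introduction

Stochastic approximation (SA) with constant stepsize is the recursion $\theta_{k+1}=\theta_k+\alpha g(\theta_k,x_k)$. It seeks a root of the mean field $\bar g(\theta)=\mathbb E_{x\sim\pi}[g(\theta,x)]$, where $\pi$ is the stationary law of the data. Huo, Zhang, Chen and Xie [1] studied this recursion with Markovian data and nonlinear $g$. For strongly monotone $\bar g$ with root $\theta^*$, they obtained
$$
\mathbb E[\theta_\infty]-\theta^*=\alpha(b_{\mathrm m}+b_{\mathrm n}+b_{\mathrm c})+o(\alpha). \tag{1.1}
$$
The three terms come from memory, from nonlinearity, and from their interaction. In this setting the marginal law of the data determines the solution. The transition kernel only adds a correction, which can be extrapolated away.

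A main reason to combine memory with nonlinearity is to understand neural networks trained on dependent data. An overparameterized network, however, has a manifold of roots. Every term of (1.1) contains the inverse of $\bar g'(\theta^*)$, which then does not exist. For i.i.d. data with label noise, stochastic gradient descent (SGD) is known to drift along the manifold toward flat solutions [2, 3, 4]. This leads to the question we answer here.

*Fix the network and the marginal law of the data. Which solutions can be steady states of SGD as the Markov chain varies, and how much of the preference for flat solutions survives?*

**Our Contributions:** We give an exact answer for two-layer networks with biases and standard smooth activations (Theorem 4.5). Under the genericity and width conditions above, the preference for flatness survives in the outer layer and nowhere else. Every steady state of every chain has the flattest outer layer compatible with its hidden layer. Conversely, every interpolant with this property is exponentially stable for some chain.

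The result gives three regimes (Theorem 4.6), where $d$ is the number of parameters.

| Width | Stable steady states, over all chains with the given marginal |
|---|---|
| $m\le n<d$, with $n\gtrsim p^2$ | almost every interpolant |
| $n\le m\lesssim n^2/p^2$ | almost every hidden layer, each with exactly one outer layer |
| $m>n^2/(p+1)$ | a null set of hidden layers |

The chains we construct are time homogeneous and uniformly ergodic. They do not observe the iterates and do not depend on $\alpha$. Their mixing time $\tau_\alpha$ therefore satisfies $\alpha\tau_\alpha\to0$, which is the regime in which (1.1) makes memory negligible.

We also prove finite-time bounds for convergence to a stable steady state, and we show that the predictions on unseen inputs can be prescribed. Under lazy scaling this can be done from almost every initialization.

**Related work.** The closest results are (1.1) and the i.i.d. theory of Li, Wang and Arora [4]. Our limit theorem (Theorem 4.1) combines their use of the gradient flow limit map with the Poisson equation, and serves as a tool. The main new result is the classification of steady states. Section 5 discusses further work.

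**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for coordinate vectors, and $\operatorname{sym}A=(A+A^\top)/2$. The space of antisymmetric $n\times n$ matrices is $\mathfrak{so}(n)$. "Almost every" refers to Lebesgue measure, or to surface measure on a manifold. Positive constants $C,c$ may change between lines. They may depend on the model and the chain, but never on the stepsize, the iteration index or the confidence level.

## 2 Problem Setup and Preliminaries

A sample is a pair $(i,y)$, where $i\in\{1,\dots,n\}$ indexes an input $z_i\in\mathbb R^p$ and $y\in\mathbb R$ is a label. The output of the model on $z_i$ is a $C^\infty$ function $f_i(\theta)$ of $\theta\in\mathbb R^d$, with $d>n$. Let $f=(f_1,\dots,f_n)$ and let $J$ be its Jacobian. Given a $C^\infty$ mean function $u$ with $u'>0$, we study
$$
\theta_{k+1}=\theta_k+\alpha g(\theta_k,x_k),\qquad g(\theta,x)=\big(y-u(f_i(\theta))\big)\nabla f_i(\theta), \tag{2.1}
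$$
where $(i,y)=(i(x),y(x))$ is the sample carried by the state $x$. The identity $u$ gives least squares, and the sigmoid gives cross-entropy. For linear $f$, this is the unregularized form of the generalized linear model update in [1].

**Assumption 1 (Data Law).** Under the data law $\mathcal D$, the label is bounded and input $i$ has probability $\pi_i>0$. There is $v\in\mathbb R^n$ with $\mathbb E[y\mid i]=u(v_i)$. The noise $\varepsilon=y-u(v_i)$ satisfies $s_j:=\mathbb E[\varepsilon^2\mathbb 1\{i=j\}]>0$ for every $j$.

**Assumption 2 (Uniform Ergodicity).** The process $(x_k)$ is a Markov chain on a Borel space with kernel $P$ and stationary law $\pi$, and $\sup_x\|P^k(x,\cdot)-\pi\|_{\rm TV}$ decays geometrically. The function $y(x)$ is bounded, and $(i(x),y(x))\sim\mathcal D$ when $x\sim\pi$.

The initial state $x_0$ is arbitrary. Put $\eta(x)=\varepsilon(x)e_{i(x)}\in\mathbb R^n$. The *memory matrix* of the chain is
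$$
\Gamma=\sum_{k\ge1}\mathbb E_\pi\big[\eta(x_k)\eta(x_0)^\top\big].
$$
It vanishes for i.i.d. data. Our constructions use only the following chains.

**Definition 2.1 (Sorted Stream).** Fix an integer $N\ge2$. For $i\ne j$, an $(i,j)$-block consists of $N$ independent samples from $\mathcal D$, presented in this order:

1. those with input $j$ and $\varepsilon>0$;
2. those with input $i$ and $\varepsilon>0$;
3. those with input $j$ and $\varepsilon\le0$;
4. those with input $i$ and $\varepsilon\le0$;
5. the rest, by increasing input index.

A trivial block is a single sample. A *sorted stream* concatenates independent blocks whose types are drawn from a fixed distribution. The trivial type must have positive probability.

A sorted stream is thus an i.i.d. stream in which each sample has been moved by fewer than $N$ positions.

The mean field of (2.1) is $\bar g=-\nabla L$, where $L(\theta)=\sum_i\pi_i\int_{v_i}^{f_i(\theta)}(u(t)-u(v_i))\,dt$. The *interpolants* are the points of the manifold
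$$
M=\{\theta: f(\theta)=v,\ \operatorname{rank}J(\theta)=n\}.
$$
Let $Q=Q_\theta$ be the orthogonal projection onto the tangent space $T_\theta=\ker J(\theta)$. The *sharpness* is
$$
R(\theta)=\tfrac14\sum_i s_i\|\nabla f_i(\theta)\|^2 .
$$

We use the following theorem of Falconer [5]. Suppose a $C^\infty$ vector field vanishes on a $C^\infty$ submanifold of codimension $n$, and its Jacobian has $n$ eigenvalues with negative real part at each point of the submanifold. Then the points whose trajectories converge to a point of the submanifold form an open set, and the limit is a $C^\infty$ function on that set.

On $M$ we have $\nabla^2L=J^\top\operatorname{diag}(\pi_iu'(v_i))J$, so the theorem applies to $-\nabla L$. It gives an open set $U\supset M$ and a smooth limit map $\Phi:U\to M$. Moreover,
$$
D\Phi\,\nabla L=0\ \text{ on }U,\qquad D\Phi=Q\ \text{ on }M. \tag{2.2}
$$
The first identity holds because $\Phi$ is constant along trajectories. Differentiating it shows that $D\Phi$ annihilates the normal space of $M$. The second identity follows because $\Phi$ fixes $M$ pointwise.

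Our main theorem concerns the two-layer network
$$
f(\theta;z)=\sum_{r=1}^m a_r\,\sigma(w_r^\top\bar z),\qquad \bar z=(1,z),\qquad f_i(\theta)=f(\theta;z_i). \tag{2.3}
$$
All of $\theta=(a,w)\in\mathbb R^m\times\mathbb R^{m(p+1)}$ is trained, so $d=m(p+2)$.

**Assumption 3 (Activation).** The function $\sigma$ is real analytic on $\mathbb R$. Its derivative extends meromorphically to $\mathbb C$ with infinitely many poles, all on the imaginary axis.

This holds for tanh, the sigmoid, SoftPlus and SiLU.

## 3 Analytical Challenges and Techniques

Each step of (2.1) carries a systematic displacement of order $\alpha^2$. At an isolated root a restoring force of order $\alpha$ balances it, which produces (1.1). Along $M$ there is no restoring force, so the displacements add up to order one in $\alpha^{-2}$ steps. For antisymmetric $\Gamma$, the contribution of memory is the tangential part of
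$$
V_\Gamma(\theta)=\sum_{i,j}\Gamma_{ij}\nabla^2f_i(\theta)\nabla f_j(\theta), \tag{3.1}
$$
a combination of Lie brackets of the sample gradients.

To create a stable steady state, it is not enough that these fields can move the iterate. A stationary chain supplies one constant matrix $\Gamma$ and no feedback. That matrix must place a zero of the drift and also make the zero attracting. The linearized drift has $(d-n)^2$ entries, which can be far more than the $n^2$ entries of $\Gamma$. In addition, for the network (2.3) every $V_\Gamma$ has zero outer-layer component. When $m>n$, there are therefore tangent directions on which memory has no influence.

**Our approaches:** The field $V_\Gamma$ acts on each neuron separately. It is then enough to prescribe its value and the symmetric part of its derivative at $m$ points of $\mathbb R^{p+1}$, which amounts to $O(mp^2)$ linear conditions. Overparameterization forces this number to exceed $n$, so we must use the fact that $\Gamma$ is indexed by *pairs* of inputs.

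We prove that the conditions are independent by splitting the inputs into two sets. The first set separates the neurons into groups, and the second separates the neurons within every group. This needs only $O(p\sqrt m+p^2)$ inputs.

In the directions that memory cannot reach, we show that the drift equals $-\nabla R$ for every chain. The sharpness is a strictly convex quadratic in these directions. This fact gives both the necessary condition on the outer layer and the missing part of the stability.

## 4 Main Results

### 4.1 Non-Asymptotic Dynamics Along the Manifold

This subsection applies to any smooth model. For $\theta\in M$ define
$$
b_\Gamma=\underbrace{\sum_{i,j}\Gamma_{ij}\,Q\nabla^2f_i\nabla f_j}_{\text{memory}}
+\underbrace{\frac12\sum_i s_i\,D^2\Phi[\nabla f_i,\nabla f_i]}_{\text{nonlinearity}}
+\underbrace{\sum_{i,j}\Gamma_{ij}\,D^2\Phi[\nabla f_i,\nabla f_j]}_{\text{compound}}. \tag{4.1}
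$$
These terms are the counterparts of $b_{\mathrm m},b_{\mathrm n},b_{\mathrm c}$ in (1.1). Here they form a velocity rather than an offset. We write $b_0$ for the drift under i.i.d. data.

**Theorem 4.1 (Slow Flow).** *Let $\mathcal K$ be a compact set on which $J$ has rank $n$. There are $\rho,\mu>0$, depending only on $\mathcal K,f,u$ and $(\pi_i)$, such that the following holds under Assumptions 1–2.*

*For each $T>0$ there are constants $C,c$ with this property. Let $\vartheta:[0,T]\to M\cap\mathcal K$ solve $\dot\vartheta=b_\Gamma(\vartheta)$. Let $\theta_0\in U$ satisfy $\Phi(\theta_0)=\vartheta(0)$ and $\|\theta_0-\Phi(\theta_0)\|\le\rho$, and let $1\le\lambda\le c/\alpha$. Then, with probability at least $1-C\alpha^{-2}e^{-\lambda}$, for all $k\le T/\alpha^2$ we have $\theta_k\in U$ and*
$$
\begin{aligned}
\|\theta_k-\Phi(\theta_k)\|&\le C(1-\alpha\mu)^{k/2}\|\theta_0-\Phi(\theta_0)\|+C\sqrt{\alpha\lambda},\\
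\|\Phi(\theta_k)-\vartheta(\alpha^2k)\|&\le C\sqrt{\alpha\lambda}.
\end{aligned}
$$

**Definition 4.2.** A point $\theta^\dagger\in M$ is a *steady state* of a chain if $b_\Gamma(\theta^\dagger)=0$. It is *stable* if, in addition, all eigenvalues of $Db_\Gamma(\theta^\dagger):T_{\theta^\dagger}\to T_{\theta^\dagger}$ have negative real part.

By Theorem 4.1, SGD started at an interpolant that is not a steady state leaves a fixed neighborhood within $O(\alpha^{-2})$ steps, with probability tending to one. A stable steady state attracts the iterates and holds them.

**Corollary 4.3 (Convergence Rate).** *Let $\theta^\dagger$ be a stable steady state. For all $\theta_0$ in a neighborhood of $\theta^\dagger$ that does not depend on $\alpha$, all horizons $H$, and $1\le\lambda\le c/\alpha$, we have*
$$
\|\theta_k-\theta^\dagger\|\le Ce^{-c\alpha^2k}+C\sqrt{\alpha\lambda}\qquad\text{for all }k\le H \tag{4.2}
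$$
*with probability at least $1-C(H+\alpha^{-2})e^{-\lambda}$.*

Take $\lambda$ to be a small multiple of $1/\alpha$. The iterates then enter any fixed neighborhood of $\theta^\dagger$ and remain there for $e^{c'/\alpha}$ steps, where $c'>0$ depends on the neighborhood.

**Proposition 4.4 (Attainable Drifts).** *Under Assumption 1, the following hold.*

(a) *For every $\Gamma\in\mathbb R^{n\times n}$, the field $b_\Gamma$ is tangent to $M$. If $\delta\in T_\theta$ is orthogonal to $V_\Omega(\theta)$ for all $\Omega\in\mathfrak{so}(n)$, then*
$$\langle\delta,b_\Gamma(\theta)\rangle=-\langle\delta,\nabla R(\theta)\rangle.$$

(b) *Every sorted stream satisfies Assumption 2. Every $\Gamma\in\mathfrak{so}(n)$ is the memory matrix of a sorted stream, and for such $\Gamma$ we have $b_\Gamma=b_0+QV_\Gamma$.*

For linear models the proposition gives $b_\Gamma=0$. For diagonal linear networks all $V_\Omega$ vanish, so $b_\Gamma=-Q\nabla R$ for every chain. Memory can affect the slow flow only when the sample gradients fail to commute.

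### 4.2 Steady-State Characterization

For the network (2.3), define the feature matrix and the neuron weights
$$
S(w)=\big(\sigma(w_r^\top\bar z_i)\big)_{i\le n,\,r\le m},\qquad 
\omega(w_r)=\sum_i s_i\,\sigma'(w_r^\top\bar z_i)^2\,\|\bar z_i\|^2 .
$$
Then $f(\theta)=S(w)a$, and $R(\theta)$ equals $\frac14\sum_r\omega(w_r)a_r^2$ plus a function of $w$ alone.

**Theorem 4.5 (Steady-State Characterization).** *Suppose Assumption 3 holds, $p\ge2$, and*
$$
10p\sqrt m+5p^2\le n<d. \tag{4.3}
$$
*For almost every choice of inputs there is an open set $\mathcal W\subset\mathbb R^{m(p+1)}$ of full measure with the following property. For every data law satisfying Assumption 1 and every $\theta^\dagger=(a,w)\in M$ with $w\in\mathcal W$, these statements are equivalent.*

(i) *$\theta^\dagger$ is a steady state of some chain satisfying Assumption 2.*

(ii) *$\theta^\dagger$ is a stable steady state of some sorted stream.*

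(iii) *The outer layer $a$ solves*
$$
\min_{a'\in\mathbb R^m}\ \sum_r\omega(w_r)\,a_r'^2\quad\text{subject to}\quad S(w)a'=v. \tag{4.4}
$$

*The implication* (i)$\Rightarrow$(iii) *holds for all inputs, all widths and all hidden layers.*

The proof is in Appendix C. The strength of condition (iii) depends on the width.

**Theorem 4.6 (Three Regimes).** *In parts* (a) *and* (b), *assume the setting of Theorem 4.5.*

(a) *If $m\le n$, every interpolant with $w\in\mathcal W$ is a stable steady state of some sorted stream. For almost every $v$, this covers almost every point of $M$.*

(b) *If $m\ge n$, then for every data law satisfying Assumption 1, every $w\in\mathcal W$ is the hidden layer of a stable steady state of some sorted stream. Any steady state with this hidden layer, for any chain, has outer layer*
$$
a^*(w)=D_w^{-1}S(w)^\top\big(S(w)D_w^{-1}S(w)^\top\big)^{-1}v,\qquad D_w=\operatorname{diag}(\omega(w_r)). \tag{4.5}
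$$

(c) *If $m(p+1)>n^2$, then for any inputs and any data law, the hidden layers of all stable steady states of all chains form a null set.*

Parts (a) and (b) show that $m=n$ is the exact width beyond which a typical interpolant can no longer be selected. Parts (b) and (c) show that, for fixed $p$, the hidden layer can be selected up to a width of order $n^2$ and no further. For example, with $p=10$ and $n=10^5$, condition (4.3) covers all widths from $8{,}334$ to $990{,}025$.

### 4.3 Algorithmic Implications

Consider the tail average $\bar\theta^{(\alpha)}=\frac1{H-k_0}\sum_{k=k_0}^{H-1}\theta_k$, where $k_0$ is a sufficiently large multiple of $\alpha^{-2}\log(1/\alpha)$. On the event of Corollary 4.3, it lies within $C\sqrt{\alpha\lambda}$ of $\theta^\dagger$.

The point $\theta^\dagger$ depends on the chain but not on $\alpha$. By a union bound, the same estimate holds for the Richardson–Romberg combination $2\bar\theta^{(\alpha)}-\bar\theta^{(2\alpha)}$. Extrapolation removes the leading effect of memory in (1.1), but here it reproduces that effect. A smaller stepsize only postpones it.

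### 4.4 Implications for Prediction

Different steady states represent different functions. Let $z'_1,\dots,z'_{n'}$ be test inputs that never appear in the stream.

**Corollary 4.7 (Arbitrary Predictions).** *Assume the hypotheses of Theorem 4.5 and $n+n'\le\lfloor\min(m,n)/2\rfloor(p+2)$. For almost all training and test inputs and almost every $(v,v')\in\mathbb R^{n+n'}$, the following holds. For every data law satisfying Assumption 1 with this $v$, and every $\epsilon>0$, some sorted stream has a stable steady state whose test outputs are within $\epsilon$ of $v'$.*

Under the lazy scaling of Chizat, Oyallon and Bach [6], the selected point can also be reached from a random initialization.

**Corollary 4.8 (Selection From the Initialization).** *Assume the hypotheses of Theorem 4.5, with $m\le n$, $n+n'\le d$ and $u$ the identity. For almost all training and test inputs and almost every $\theta_0$, the following holds.*

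*Take any data law satisfying Assumption 1 and any $v'\in\mathbb R^{n'}$. For all sufficiently large $\kappa$, there is a sorted stream under which SGD on the model $\kappa\big(f(\theta;z)-f(\theta_0;z)\big)$, started at $\theta_0$, satisfies the conclusion of Corollary 4.3 at a point $\theta^\dagger$ whose test outputs are exactly $v'$.*

In this setting, the marginal law of the data and the condition $\alpha\tau_\alpha\to0$ place no restriction on the long-run test predictions.

## 5 Related Work

**SA with Constant Stepsizes.** Bias expansions were obtained for strongly convex SGD with i.i.d. data in [7], for Markovian linear SA in [8], and for Markovian nonlinear SA in [1, 9]. Ergodicity and Lyapunov exponents are studied in [10]. Recent work treats Gaussian approximation [11], scaling limits of contractive SA without differentiability [12], and flat minima under Markovian noise [13]. These results describe the iterates around a single solution that the marginal law determines.

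**SGD Near a Manifold of Minimizers.** The limit map technique is due to Katzenberger [14]. Li, Wang and Arora [4] applied it to SGD and recovered the sharpness reduction found in [2, 3]. Other forms of noise injection are treated in [15]. The additional regularization caused by sampling without replacement is studied in [16, 17]. Our handling of Markovian noise by the Poisson equation is standard [18].

**Data Order and Control.** Exchanging two gradient steps is known to produce a Lie bracket [19, 20]. Shumailov et al. [21] demonstrated that an adversary who orders the data can change what SGD learns. Generating brackets by small loops is classical in control theory [22], as is stabilization by oscillations without feedback [23]. Interpolation at finitely many points by iterated brackets of generic vector fields appears in [24]. Here the vector fields are dictated by the network, only first brackets are available, and derivatives must be prescribed as well.

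Our algebraic arguments borrow two further ideas. The use of complex poles to separate neurons goes back to Fefferman [25]. Generic rank arguments and the doubling trick in Corollary 4.7 appear in work on memory capacity [26].

## 6 Conclusion

We have classified the generic steady states that a uniformly ergodic data stream can create in an overparameterized two-layer network. Memory can choose the hidden layer up to a width of order $n^2$, while the outer layer always solves the weighted minimum-norm problem (4.4).

The attraction we prove is local and lasts for an exponentially long time. We make no claim about a global invariant law. We also give no quantitative bound on the window length $N$, and our model has finitely many inputs with noisy labels. Bounding $N$ for random inputs, treating deeper networks, and classifying the stable steady states of reversible chains remain open.

## References

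[1] D. Huo, Y. Zhang, Y. Chen, Q. Xie. The collusion of memory and nonlinearity in stochastic approximation with constant stepsize. arXiv:2405.16732, 2024.

[2] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[3] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[4] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[5] K. J. Falconer. Differentiation of the limit mapping in a dynamical system. J. London Math. Soc. 27, 1983.

[6] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[7] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. Ann. Statist. 48, 2020.

[8] D. Huo, Y. Chen, Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. SIGMETRICS, 2023.

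[9] S. Allmeier, N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. NeurIPS, 2024.

[10] C. K. Lauand, I. Kontoyiannis, S. Meyn. The case for and against fixed step-size. arXiv:2309.02944.

[11] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, S. T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.

[12] Y. Zhang, Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922.

[13] J. Zhang, C. Mao, D. Mukherjee. Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384.

[14] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab. 19, 1991.

[15] A. Shalova, A. Schlichting, M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293.

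[16] S. L. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.

[17] P. Beneventano. On the trajectories of SGD without replacement. arXiv:2312.16143.

[18] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

[19] B. Dherin, B. Avelin, A. Karlsson, H. Mazzawi, J. Gonzalvo, M. Munn. How iteration order influences convergence and stability in deep learning. arXiv:2502.01557.

[20] A. Rukhovich, A. Podolskiy, I. Piontkovskaya. Commute your domains: trajectory optimality criterion for multi-domain learning. arXiv:2501.15556.

[21] I. Shumailov et al. Manipulating SGD with data ordering attacks. NeurIPS, 2021.

[22] H. J. Sussmann, W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. IEEE CDC, 1991.

[23] S. M. Meerkov. Principle of vibrational control: theory and applications. IEEE Trans. Automat. Control 25, 1980.

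[24] C. Cuchiero, M. Larsson, J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. SIAM J. Math. Data Sci. 2, 2020.

[25] C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana 10, 1994.

[26] L. Madden, C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. SIAM J. Math. Data Sci. 6, 2024.

## Appendix A. Proofs of Theorem 4.1 and Corollary 4.3

We use one concentration inequality. Let $\xi_{l+1}$ be real martingale differences with $|\xi_{l+1}|\le B_l$, where $B_l$ is known at time $l$. For $\gamma,\lambda>0$, Hoeffding's lemma and Ville's inequality show that, with probability at least $1-e^{-\lambda}$,
$$
\sum_{l<k}\xi_{l+1}\le\frac\gamma2\sum_{l<k}B_l^2+\frac\lambda\gamma\qquad\text{for all }k. \tag{A.1}
$$

### A.1 Proof of Theorem 4.1

**Step 1: Localization.** Choose $\rho_0>0$ so that $J$ has rank $n$ on $\mathcal K'=\{\operatorname{dist}(\cdot,\mathcal K)\le3\rho_0\}$. We may assume $v\in f(\mathcal K)$. On $\mathcal K'$, both $L$ and $\|\nabla L\|^2$ are comparable to $\|f-v\|^2$, uniformly in such $v$. Hence there are $\mu\in(0,1]$ and $\Lambda\ge1$, depending only on $\mathcal K,f,u,(\pi_i)$, such that
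$$
2\mu L\le\|\nabla L\|^2\le\Lambda L,\qquad L\le\Lambda\operatorname{dist}(\cdot,M\cap\mathcal K)^2\qquad\text{on }\mathcal K'. \tag{A.2}
$$
Set $\rho=\rho_0\sqrt{\mu/(16\Lambda)}$ and define the compact sets
$$
\mathcal O=\{\operatorname{dist}(\cdot,\mathcal K)\le\rho_0,\ L\le\mu\rho_0^2/8\},\qquad
\mathcal O'=\{\operatorname{dist}(\cdot,\mathcal K)\le2\rho_0,\ L\le\mu\rho_0^2/4\}.
$$

Along gradient flow in $\mathcal K'$, the function $L$ decays exponentially, and $\sqrt L$ decreases at a rate of at least $\sqrt{\mu/2}$ times the speed. A trajectory from $\mathcal O'$ therefore has length at most $\sqrt{2L/\mu}<\rho_0$. It stays in $\mathcal K'$ and converges to a point of $M$. Thus $\mathcal O'\subset U$ and
$$
\|\theta-\Phi(\theta)\|\le\sqrt{2L(\theta)/\mu}\qquad\text{on }\mathcal O'. \tag{A.3}
$$

Write $L_k=L(\theta_k)$. By (A.2), $\theta_0\in\mathcal O$ and $L_0\le\mu\rho_0^2/16$. Let $k_*$ be the first time at which $\theta_k\notin\mathcal O$. For small $\alpha$, every segment $[\theta_k,\theta_{k+1}]$ with $k<k_*$ lies in $\mathcal O'$. Below we take $k\le\min(k_*,T/\alpha^2)$ and $\alpha\lambda\le1$, and we stop all martingales at $k_*$.

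**Step 2: A one-step identity.** For a smooth function $\Psi$ on $U$, put
$$
\varphi(\theta,x)=D\Psi(\theta)\big(g(\theta,x)-\bar g(\theta)\big),\qquad \hat\varphi(\theta,\cdot)=\sum_{l\ge0}P^l\varphi(\theta,\cdot).
$$
Uniform ergodicity gives $\hat\varphi-P\hat\varphi=\varphi$ and $\sup_x\|\hat\varphi(\theta,x)\|\le C\sup_x\|\varphi(\theta,x)\|$. The same bound holds for derivatives in $\theta$.

Let $\tilde\Psi_l=\Psi(\theta_l)+\alpha\hat\varphi(\theta_l,x_l)$. For $l<k_*$, Taylor's formula gives
$$
\tilde\Psi_{l+1}-\tilde\Psi_l=\alpha D\Psi(\theta_l)\bar g(\theta_l)+\alpha\xi_{l+1}+\alpha^2\psi(\theta_l,x_l,x_{l+1})+O(\alpha^3). \tag{A.4}
$$
Here $\xi_{l+1}=\hat\varphi(\theta_l,x_{l+1})-P\hat\varphi(\theta_l,x_l)$ is a martingale difference, and
$$
\psi(\theta,x,x')=\tfrac12D^2\Psi(\theta)[g(\theta,x),g(\theta,x)]+D\hat\varphi(\theta,x')\,g(\theta,x).
$$

For both $\Psi=L$ and $\Psi=\Phi$ we have
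$$
\|\xi_{l+1}\|^2\le C_1L_l . \tag{A.5}
$$
For $\Psi=L$ this follows from (A.2). For $\Psi=\Phi$, identity (2.2) gives $\varphi=(y-u(f_i))D\Phi\nabla f_i$. The smooth function $D\Phi\nabla f_i$ vanishes at $\Phi(\theta)$, so (A.3) gives the bound.

**Step 3: Distance to the manifold.** With $\Psi=L$, identity (A.4) gives
$$
\tilde L_{l+1}\le\tilde L_l-2\alpha\mu L_l+\alpha\xi_{l+1}+C\alpha^2. \tag{A.6}
$$
Since $|\tilde L_l-L_l|\le C\alpha$, we may replace $\tilde L_l-\alpha\mu L_l$ by $(1-\alpha\mu)\tilde L_l$ at the cost of a larger $C$. Iterating yields
$$
L_k\le(1-\alpha\mu)^kL_0+C\alpha+\sum_{l<k}\alpha(1-\alpha\mu)^{k-1-l}(\xi_{l+1}-\mu L_l).
$$
For each $k$, apply (A.1) to the weighted differences with $\gamma=2\mu/(C_1\alpha)$. By (A.5), the last sum is at most $C\alpha\lambda$. A union bound over $k$ gives
$$
L_k\le(1-\alpha\mu)^kL_0+C\alpha\lambda. \tag{A.7}
$$

Next, sum (A.6) without weights and use (A.1) with the same $\gamma$. This gives
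$$
\alpha\mu\sum_{l<k}L_l\le L_0+C\alpha\lambda+CT\le C. \tag{A.8}
$$

**Step 4: Motion along the manifold.** With $\Psi=\Phi$, the first term on the right of (A.4) vanishes. Therefore
$$
\Phi(\theta_k)-\Phi(\theta_0)=\alpha\sum_{l<k}\xi_{l+1}+\alpha^2\sum_{l<k}\psi(\theta_l,x_l,x_{l+1})+O(\alpha).
$$
Apply (A.1) with $\gamma=\sqrt{\lambda/\alpha}$ to each coordinate of $\pm\alpha\xi_{l+1}$. By (A.5) and (A.8), the first term on the right has norm at most $C\sqrt{\alpha\lambda}$.

The pairs $X_l=(x_l,x_{l+1})$ form a uniformly ergodic chain. Let $\bar\psi(\theta)$ be the stationary mean of $\psi(\theta,\cdot)$, and let $\hat\psi$ solve the Poisson equation for $\psi-\bar\psi$ as in Step 2. Then $\psi(\theta_l,X_l)-\bar\psi(\theta_l)$ is the sum of three terms:

- the telescoping term $\hat\psi(\theta_l,X_l)-\hat\psi(\theta_{l+1},X_{l+1})$;
- the term $\hat\psi(\theta_{l+1},X_{l+1})-\hat\psi(\theta_l,X_{l+1})=O(\alpha)$;
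- a bounded martingale difference.

By (A.1) with the same $\gamma$, replacing $\psi$ by $\bar\psi$ costs at most $C\sqrt{\alpha\lambda}$. Replacing $\bar\psi(\theta_l)$ by $\bar\psi(\Phi(\theta_l))$ costs at most $C\alpha^2\sum_{l<k}\sqrt{L_l}\le C\sqrt\alpha$, by (A.3), (A.8) and the Cauchy–Schwarz inequality.

It remains to identify $\bar\psi$ on $M$. There $g(\theta,x)=\varepsilon\nabla f_i$ and
$$
D\varphi(\theta,x)\delta=\varepsilon\big(D^2\Phi[\nabla f_i,\delta]+Q\nabla^2f_i\,\delta\big).
$$
It follows that
$$
\bar\psi(\theta)=\tfrac12\mathbb E_\pi D^2\Phi[g,g]+\sum_{l\ge1}\mathbb E_\pi\big[D\varphi(\theta,x_l)g(\theta,x_0)\big]=b_\Gamma(\theta).
$$
We have shown that
$$
\Big\|\Phi(\theta_k)-\Phi(\theta_0)-\alpha^2\sum_{l<k}b_\Gamma(\Phi(\theta_l))\Big\|\le C\sqrt{\alpha\lambda}.
$$
The field $b_\Gamma$ is Lipschitz on the compact set $\Phi(\mathcal O')$, which contains $M\cap\mathcal K$. The discrete Gronwall inequality now gives $\|\Phi(\theta_k)-\vartheta(\alpha^2k)\|\le C\sqrt{\alpha\lambda}$.

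**Step 5: No exit.** We have used (A.1) at most $C\alpha^{-2}$ times. Suppose all these bounds hold and $k_*\le T/\alpha^2$. If $\alpha\lambda\le c$ with $c$ small, then (A.7) gives $L_{k_*}\le\mu\rho_0^2/8$. By (A.3) and Step 4,
$$
\operatorname{dist}(\theta_{k_*},\mathcal K)\le\rho_0/2+C\sqrt{\alpha\lambda}\le\rho_0 .
$$
Thus $\theta_{k_*}\in\mathcal O$, a contradiction. The first bound of the theorem follows from (A.2), (A.3) and (A.7), and the second was proved in Step 4. $\square$

### A.2 Proof of Corollary 4.3

By stability, there are $\rho_1,c_2>0$ and $C_2\ge1$ such that
$$
\|\vartheta(t)-\theta^\dagger\|\le C_2e^{-c_2t}\|\vartheta(0)-\theta^\dagger\|
$$
for all solutions that start in $M$ within $\rho_1$ of $\theta^\dagger$. Shrinking $\rho_1$, we may assume that the ball of radius $C_2\rho_1$ about $\theta^\dagger$ lies in a compact set $\mathcal K$ on which $J$ has rank $n$.

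Call $\theta\in U$ *admissible* if $\|\theta-\Phi(\theta)\|\le\rho$ and $\|\Phi(\theta)-\theta^\dagger\|\le\rho_1$. By (A.2) and (A.3), $\theta$ is admissible whenever
$$
\|\theta-\theta^\dagger\|\le\frac{\min(\rho,\rho_1)}{1+\sqrt{2\Lambda/\mu}}. \tag{A.9}
$$

Choose $T$ with $C_2e^{-c_2T/2}\le1/2$, and divide time into intervals of $\lfloor T/\alpha^2\rfloor$ steps. Apply Theorem 4.1 to an interval that starts at an admissible point with $\|\Phi(\theta)-\theta^\dagger\|=E$. Throughout the interval this distance is at most $C_2E+C\sqrt{\alpha\lambda}$. At the end it is at most $E/2+C\sqrt{\alpha\lambda}$, and $\|\theta-\Phi(\theta)\|\le C\sqrt{\alpha\lambda}$.

For $\alpha\lambda\le c$, the endpoint is again admissible. Induction, the Markov property and a union bound over at most $C\alpha^2H+1$ intervals give (4.2). $\square$

## Appendix B. Proof of Proposition 4.4

**Part (a).** Put $Y_i=D\Phi\nabla f_i$, which vanishes on $M$. At $\theta\in M$ define
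$$
Z_{ij}=DY_i\,\nabla f_j=D^2\Phi[\nabla f_i,\nabla f_j]+Q\nabla^2f_i\nabla f_j .
$$
Since $\nabla R=\frac12\sum_is_i\nabla^2f_i\nabla f_i$, formula (4.1) becomes
$$
b_\Gamma=-Q\nabla R+\tfrac12\sum_is_iZ_{ii}+\sum_{i,j}\Gamma_{ij}Z_{ij}. \tag{B.1}
$$
From $f\circ\Phi=v$ we get $J(\Phi)Y_i=0$ on $U$. Differentiating at $\theta$ gives $JZ_{ij}=0$, so $b_\Gamma$ is tangent to $M$.

By (2.2), $\sum_i\pi_i(u(f_i)-u(v_i))Y_i=0$ on $U$. In each term, both $u(f_i)-u(v_i)$ and $Y_i$ vanish at $\theta$. Differentiate twice, in the directions $\nabla f_j(\theta)$ and $\nabla f_h(\theta)$. With $G=JJ^\top$, this gives
$$
\sum_i\pi_iu'(v_i)\,(G_{ji}Z_{ih}+G_{hi}Z_{ij})=0. \tag{B.2}
$$

Let $\delta$ be as in the statement and set $Z^\delta=(\langle\delta,Z_{ij}\rangle)_{ij}$. We have $Z_{ij}-Z_{ji}=QV_\Omega$ for $\Omega=e_ie_j^\top-e_je_i^\top$, so $Z^\delta$ is symmetric. Then (B.2) reads
$$
KZ^\delta+Z^\delta K^\top=0,\qquad K=G\operatorname{diag}(\pi_iu'(v_i)).
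$$
The matrix $K$ is a product of two positive definite matrices, so its eigenvalues are positive. This Lyapunov equation therefore forces $Z^\delta=0$, and (B.1) gives the claim.

**Part (b).** Let the state of a sorted stream be the list of unused samples in the current block, with the current sample first. Let $p_0>0$ be the probability of the trivial block. From any state, a fresh block starts exactly $N$ steps later with probability at least $p_0^{N}$. This is a Doeblin condition, so the chain is uniformly ergodic.

A stationary expectation equals the expected sum over one block divided by the expected block length. Sorting does not change the samples in a block, so the stationary law of the current sample is $\mathcal D$.

Let $h(x)$ be the sum of $\eta$ over the list $x$. A fresh block has expected sum zero, so $h-Ph=\eta$. Hence $\sum_{k\ge1}P^k\eta=h-\eta$ up to a constant vector. The constant does not affect $\Gamma$, because $\mathbb E_\pi\eta=0$. If $\eta_1,\eta_2,\dots$ are the values of $\eta$ along one block, then
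$$
\Gamma=\frac{\mathbb E\big[\sum_{k<l}\eta_l\eta_k^\top\big]}{\mathbb E[\text{block length}]}. \tag{B.3}
$$

Consider an $(i,j)$-block. Number the sorting classes in order, with one class for each remaining input. Let $\zeta_t=\mathbb E[\eta\,\mathbb 1\{\text{class }t\}]$, and let $\nu_h=\mathbb E[\varepsilon^+\mathbb 1\{\text{input }h\}]>0$. Then
$$
(\zeta_1,\zeta_2,\dots)=(\nu_je_j,\ \nu_ie_i,\ -\nu_je_j,\ -\nu_ie_i,\ 0,\dots,0).
$$
Within a class the vectors $\eta$ are parallel, so their order is immaterial. Each of the $\binom N2$ pairs of independent samples therefore contributes, in expectation,
$$
\sum_t\zeta_t\zeta_t^\top+2\sum_{t<t'}\zeta_{t'}\zeta_t^\top
=\sum_{t<t'}\big(\zeta_{t'}\zeta_t^\top-\zeta_t\zeta_{t'}^\top\big)
=2\nu_i\nu_j(e_ie_j^\top-e_je_i^\top).
$$
The first equality uses $\sum_t\zeta_t=0$.

Now let $\Gamma\in\mathfrak{so}(n)$ be given. Put $\phi_{ij}=\Gamma_{ij}^+/((N-1)\nu_i\nu_j)$, with $N$ so large that $\sum\phi_{ij}<1$. Draw the $(i,j)$-block with probability proportional to $\phi_{ij}/N$, and the trivial block with probability proportional to $1-\sum\phi_{ij}$. By (B.3), the memory matrix is
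$$
\sum_{i\ne j}\Gamma_{ij}^+(e_ie_j^\top-e_je_i^\top)=\Gamma.
$$
Finally, $D^2\Phi$ is symmetric, so the compound term in (4.1) vanishes for antisymmetric $\Gamma$. Thus $b_\Gamma=b_0+QV_\Gamma$. $\square$

## Appendix C. Proofs of Theorems 4.5 and 4.6

We use two standard facts. First, a matrix with real analytic entries on a Euclidean space has full rank almost everywhere if it has full rank at one point. Second, let $h_1,\dots,h_q$ be linearly independent real analytic functions. Then their evaluation matrix at almost every $q'$-tuple of points has rank $\min(q,q')$.

We write $z^{(1)},\dots,z^{(p)}$ for the coordinates of $z$.

### C.1 Linear Independence

**Lemma C.1.** *Let $\beta_1,\dots,\beta_h$ be distinct real numbers. Let $P_{rj}$ be finitely many polynomials, with each $P_{r0}$ constant. If $\sum_{r,j}P_{rj}(t)\,\sigma^{(j)}(t+\beta_r)=0$ for all real $t$, then every $P_{rj}$ is zero.*

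*Proof.* Suppose not. Fix $r$ for which some coefficient is nonzero, and let $j$ be the largest index with $P_{rj}\ne0$. Differentiate the identity once. The result involves only derivatives of $\sigma$ of positive order, so it extends to an identity between meromorphic functions. Its highest-order term with shift $\beta_r$ is $P_{rj}(t)\sigma^{(j+1)}(t+\beta_r)$.

Choose a pole $t_0$ of $\sigma'$ with $P_{rj}(t_0-\beta_r)\ne0$. At $t=t_0-\beta_r$, this term has a pole of strictly higher order than all other terms with shift $\beta_r$. The terms with other shifts are holomorphic there, since all poles of $\sigma'$ have real part zero. This is a contradiction. $\square$

**Lemma C.2.** *For any $n$ and $m$, and for almost all inputs and hidden layers, $S(w)$ has rank $\min(n,m)$. Moreover, $J(a,w)$ has rank $\min(n,d)$ whenever all $a_r\ne0$.*

*Proof.* Take $w_r^\top\bar z=z^{(1)}+r$. Consider the $d$ functions given by $\sigma(z^{(1)}+r)$ and the coordinates of $\sigma'(z^{(1)}+r)\bar z$. They are linearly independent, by Lemma C.1 applied with the other coordinates of $z$ fixed. The columns of $J$ are their evaluations, up to the nonzero factors $a_r$, and $S(w)$ consists of $m$ of these columns. The two standard facts complete the proof. $\square$

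### C.2 Interpolation by Brackets

Fix a neuron $(a_r,w_r)$ and abbreviate $\sigma_i^{(h)}=\sigma^{(h)}(w_r^\top\bar z_i)$. The block of $\nabla f_j$ for this neuron is $(\sigma_j,\ a_r\sigma_j'\bar z_j)$. The Hessian $\nabla^2f_i$ is block diagonal, and the block of $\nabla^2f_i\nabla f_j$ is
$$
\Big(a_r\sigma_i'\sigma_j'\,\bar z_i^\top\bar z_j,\ \ \big(\sigma_i'\sigma_j+a_r^2\sigma_i''\sigma_j'\,\bar z_i^\top\bar z_j\big)\bar z_i\Big).
$$
Its first entry is symmetric in $(i,j)$. For $\Gamma\in\mathfrak{so}(n)$, the block of $V_\Gamma$ is therefore
$$
\big(0,\ A_\Gamma(w_r)+a_r^2B_\Gamma(w_r)\big), \tag{C.1}
$$
where
$$
A_\Gamma=\sum_{i,j}\Gamma_{ij}\,\sigma_i'\sigma_j\,\bar z_i,\qquad 
B_\Gamma=\sum_{i,j}\Gamma_{ij}\,(\bar z_i^\top\bar z_j)\,\sigma_i''\sigma_j'\,\bar z_i .
$$
When we differentiate in $w_r$, the terms containing $\bar z_i\bar z_j^\top$ sum to antisymmetric matrices. Hence
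$$
\operatorname{sym}DA_\Gamma=\sum_{i,j}\Gamma_{ij}\,\sigma_i''\sigma_j\,\bar z_i\bar z_i^\top,\qquad
\operatorname{sym}DB_\Gamma=\sum_{i,j}\Gamma_{ij}\,(\bar z_i^\top\bar z_j)\,\sigma_i'''\sigma_j'\,\bar z_i\bar z_i^\top .
$$

**Lemma C.3.** *Let $p\ge2$ and $n\ge10p\sqrt m+5p^2$. For almost all inputs and hidden layers, the linear map*
$$
\Gamma\in\mathfrak{so}(n)\ \longmapsto\ \big(A_\Gamma(w_r),\ \operatorname{sym}DA_\Gamma(w_r),\ B_\Gamma(w_r),\ \operatorname{sym}DB_\Gamma(w_r)\big)_{r\le m}
$$
*is onto. That is, all these vectors and symmetric matrices can be prescribed independently.*

*Proof.* By analyticity, it suffices to find one choice of inputs and hidden layer for which the map is onto.

**Step 1: The dual statement.** A linear functional on the target space consists of two vectors and two symmetric matrices for each neuron. Pairing them with $\bar z$ and $\bar z\bar z^\top$ identifies them with affine polynomials $\ell_r,\tilde\ell_r$ in $z$ and with polynomials $\chi_r,\tilde\chi_r$ of degree at most two. Put $t_r(z)=w_r^\top\bar z$ and
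$$
\begin{aligned}
E_r(z)&=\sigma'(t_r(z))\,\ell_r(z)+\sigma''(t_r(z))\,\chi_r(z),\\
\tilde E_r(z)&=\sigma''(t_r(z))\,\tilde\ell_r(z)+\sigma'''(t_r(z))\,\tilde\chi_r(z),\\
W(z,z')&=\sum_r\Big[\sigma(t_r(z'))E_r(z)+(1+z^\top z')\,\sigma'(t_r(z'))\tilde E_r(z)\Big].
\end{aligned}
$$
On the image of $\Gamma$, the functional takes the value $\sum_{i,j}\Gamma_{ij}W(z_i,z_j)$. It annihilates the range exactly when
$$
W(z_i,z_j)=W(z_j,z_i)\qquad\text{for all }i,j. \tag{C.2}
$$
We construct an example in which (C.2) forces all the polynomials to vanish.

**Step 2: The example.** A pair $(\ell_r,\chi_r)$ has $q=(p+1)(p+4)/2$ coefficients. Let $h=\lceil\sqrt{10m/q}\,\rceil$. Split the neurons into groups $\mathcal G_\beta$, for $\beta=1,\dots,\lceil m/h\rceil$, each of size at most $h$. For $r\in\mathcal G_\beta$, choose $w_r$ so that
$$
t_r(z)=z^{(1)}+\beta+r\,z^{(2)}.
$$

The first set of inputs lies on the line $\{te_1\}$, where all neurons of a group agree. By Lemma C.1, the $10\lceil m/h\rceil$ functions
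$$
t^l\sigma^{(j)}(t+\beta),\qquad0\le l\le j\le3, \tag{C.3}
$$
are linearly independent. Choose $10\lceil m/h\rceil$ points $te_1$ at which their evaluation matrix is invertible.

For the second set, fix a group $\mathcal G_\beta$ and consider the two linear maps
$$
(\ell_r,\chi_r)_{r\in\mathcal G_\beta}\mapsto\sum_{r\in\mathcal G_\beta}E_r,\qquad
(\tilde\ell_r,\tilde\chi_r)_{r\in\mathcal G_\beta}\mapsto\sum_{r\in\mathcal G_\beta}\tilde E_r .
$$
Both are injective. To see this, fix $z^{(2)}\ne0$ and the later coordinates, and apply Lemma C.1 in $z^{(1)}$ with the distinct shifts $\beta+rz^{(2)}$.

Each image is a space of analytic functions of dimension at most $hq$. Evaluation at almost every set of $hq$ points is injective on such a space. There are finitely many groups, so one set $\mathcal I$ of $hq$ points works for all of these spaces.

Since $q\le9p^2/4$ for $p\ge2$, the number of inputs used is at most
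$$
hq+10\lceil m/h\rceil\le2\sqrt{10mq}+q+10\le10p\sqrt m+5p^2\le n .
$$
Choose any remaining inputs arbitrarily.

**Step 3: Elimination.** Fix $z\in\mathcal I$. The function
$$
t\mapsto W(z,te_1)-W(te_1,z)
$$
lies in the span of (C.3). By (C.2) it vanishes on the first set of inputs, so all its coefficients are zero.

The coefficient of $\sigma(t+\beta)$ is $\sum_{r\in\mathcal G_\beta}E_r(z)$. This vanishes for every $z\in\mathcal I$ and every $\beta$, so $\ell_r=\chi_r=0$ for all $r$.

With these terms removed, $W(te_1,z)$ involves only the functions in (C.3) with $j\ge2$. The coefficient of $\sigma'(t+\beta)$ is then $\sum_{r\in\mathcal G_\beta}\tilde E_r(z)$. It also vanishes on $\mathcal I$, so $\tilde\ell_r=\tilde\chi_r=0$ for all $r$. $\square$

### C.3 Proof of Theorem 4.5

Let $\mathcal W$ be the set of hidden layers for which the conclusions of Lemmas C.2 and C.3 hold and $\sigma'(w_r^\top\bar z_1)\ne0$ for all $r$. This set is open. By Fubini's theorem it has full measure for almost all inputs. On $\mathcal W$ we have $\omega(w_r)>0$ for every $r$.

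The implication (ii)$\Rightarrow$(i) follows from Proposition 4.4(b). For the other two, write $T=T_{\theta^\dagger}$ and
$$
T^{\rm out}=\{(\delta_a,0):S(w)\delta_a=0\}=\{\delta\in T:\delta_w=0\}.
$$
Let $\delta\in T^{\rm out}$ and let $t$ be small. Then $\theta^\dagger+t\delta$ lies in $M$, and $\delta$ is tangent to $M$ there. By (C.1), $\delta$ is orthogonal to every $V_\Omega$ with $\Omega\in\mathfrak{so}(n)$. Proposition 4.4(a) therefore gives, for every $\Gamma\in\mathbb R^{n\times n}$,
$$
\big\langle\delta,b_\Gamma(\theta^\dagger+t\delta)\big\rangle=-\tfrac12\sum_r\omega(w_r)\,(a_r+t\delta_{a,r})\,\delta_{a,r}. \tag{C.4}
$$

**(i)$\Rightarrow$(iii).** If $b_\Gamma(\theta^\dagger)=0$, then (C.4) at $t=0$ is the first-order optimality condition for the convex problem (4.4). This argument uses neither genericity nor the width bound in (4.3).

**(iii)$\Rightarrow$(ii), Step 1: Placing the zero.** By (iii) and (C.4), the vector $b_0(\theta^\dagger)\in T$ is orthogonal to $T^{\rm out}$.

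By Lemma C.3 and (C.1), the vectors $V_\Gamma(\theta^\dagger)$ with $\Gamma\in\mathfrak{so}(n)$ fill $\{0\}\times\mathbb R^{m(p+1)}$. A tangent vector is orthogonal to this space exactly when it lies in $T^{\rm out}$. Hence the vectors $QV_\Gamma(\theta^\dagger)$ fill the orthogonal complement of $T^{\rm out}$ in $T$. We can therefore choose $\Gamma_1\in\mathfrak{so}(n)$ with
$$
b_{\Gamma_1}(\theta^\dagger)=b_0(\theta^\dagger)+QV_{\Gamma_1}(\theta^\dagger)=0.
$$

**Step 2: Damping the hidden layer.** By Lemma C.3, choose $\Gamma_2\in\mathfrak{so}(n)$ such that at every $w_r$,
$$
A_{\Gamma_2}=B_{\Gamma_2}=0,\qquad\operatorname{sym}DA_{\Gamma_2}=-I,\qquad\operatorname{sym}DB_{\Gamma_2}=0 .
$$
The derivative of (C.1) in $a_r$ is $(0,2a_rB_{\Gamma_2}(w_r))=0$. It follows that
$$
V_{\Gamma_2}(\theta^\dagger)=0,\qquad\langle\delta,DV_{\Gamma_2}(\theta^\dagger)\delta\rangle=-\|\delta_w\|^2\quad\text{for all }\delta\in\mathbb R^d. \tag{C.5}
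$$
For $\gamma>0$ put $\Gamma=\Gamma_1+\gamma\Gamma_2$. Then $b_\Gamma(\theta^\dagger)=0$. The derivative of $Q$ does not contribute to $D(QV_{\Gamma_2})(\theta^\dagger)$, because $V_{\Gamma_2}(\theta^\dagger)=0$. Thus, for $\delta\in T$,
$$
\langle\delta,Db_\Gamma(\theta^\dagger)\delta\rangle=\langle\delta,Db_{\Gamma_1}(\theta^\dagger)\delta\rangle-\gamma\|\delta_w\|^2. \tag{C.6}
$$

**Step 3: The remaining directions.** For nonzero $\delta\in T^{\rm out}$, differentiating (C.4) gives
$$
\langle\delta,Db_{\Gamma_1}(\theta^\dagger)\delta\rangle=-\tfrac12\sum_r\omega(w_r)\,\delta_{a,r}^2<0.
$$
Consider the unit vectors of $T$ at which the first term on the right of (C.6) is nonnegative. They form a compact set disjoint from $T^{\rm out}$, so $\|\delta_w\|$ is bounded away from zero on this set.

For large $\gamma$, the form (C.6) is therefore negative definite on $T$. All eigenvalues of $Db_\Gamma(\theta^\dagger)$ then have negative real part. By Proposition 4.4(b), $\Gamma$ is the memory matrix of a sorted stream. $\square$

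### C.4 Proof of Theorem 4.6

(a) The matrix $S(w)$ is injective, so (4.4) has only one feasible point and (iii) holds. The set $\{(a,w):w\notin\mathcal W\}$ is null in $\mathbb R^d$. Where $J$ has rank $n$, the map $f$ is locally a coordinate projection. By Fubini's theorem, this set meets $M$ in a null set for almost every $v$.

(b) The matrix $S(w)$ has rank $n$, so (4.4) has the unique solution (4.5). Since $S(w)$ is a submatrix of $J$, the point $(a^*(w),w)$ lies in $M$. Now apply Theorem 4.5.

(c) Consider the pairs $(\theta,\Gamma)\in M\times\mathbb R^{n\times n}$ for which $b_\Gamma(\theta)=0$ and $Db_\Gamma(\theta)$ is invertible on $T_\theta$. By the implicit function theorem, this set is locally the graph of a smooth function of $\Gamma$, and countably many such graphs cover it. Its projection to the hidden layer is a countable union of smooth images of open subsets of $\mathbb R^{n^2}$. This is a null set when $n^2<m(p+1)$. $\square$

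## Appendix D. Proofs of Corollaries 4.7 and 4.8

Let $F(\theta)\in\mathbb R^{n+n'}$ list the outputs of the network on the training and test inputs.

### D.1 Proof of Corollary 4.7

Put $m'=\min(m,n)$. By Lemma C.2, some network $\theta_1$ of width $\lfloor m'/2\rfloor$ has $DF(\theta_1)$ of rank $n+n'$. The outputs of networks of this width therefore cover a ball about $F(\theta_1)$.

Every vector of $\mathbb R^{n+n'}$ can then be written as $t(F(\theta_2)-F(\theta_1))$ with $t>0$. This is the output of a network of width $m'$, after adding an idle neuron if $m'$ is odd. At this network $DF$ has full rank, because it contains the neurons of $\theta_1$ with their outer weights multiplied by $-t$.

Near each such network, $F$ is a projection in suitable coordinates. By Fubini's theorem, almost every $(v,v')$ equals $F(a,w)$ at some point where $DF$ has full rank and $w$ lies in the set $\mathcal W$ for width $m'$. If $m\le n$, Theorem 4.6(a) finishes the proof.

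If $m>n$, then $S(w)$ is an invertible $n\times n$ matrix. Extend $w$ to width $m$ by repeating its first neuron. Every interpolating outer layer of the extended network represents the same function, whose test outputs are $v'$. Formula (4.5) is continuous near the extended hidden layer. Perturb this layer slightly into $\mathcal W$ and apply Theorem 4.6(b). $\square$

### D.2 Proof of Corollary 4.8

By Lemma C.2, for almost every $\theta_0$ there is a closed ball $\mathcal K$ about $\theta_0$ on which $w\in\mathcal W$ and $DF$ has rank $n+n'$.

SGD on the scaled model is the recursion (2.1) for the unscaled network, with stepsize $\alpha\kappa^2$ and labels $f_i(\theta_0)+y/\kappa$. This relabeling preserves the input probabilities and the sign of the noise, so it preserves sorted streams. Since $F$ is a submersion, for large $\kappa$ there is a point $\theta^\dagger=\theta^\dagger_\kappa$ with
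$$
F(\theta^\dagger)=F(\theta_0)+(v,v')/\kappa,\qquad\theta^\dagger_\kappa\to\theta_0\ \text{ as }\kappa\to\infty .
$$
It interpolates the relabeled data, and its scaled test outputs are $v'$. We must show that it can be given a basin of attraction whose radius does not depend on $\kappa$.

Take $\Gamma_1$ and $\Gamma_2$ from Appendix C.3, with $\Gamma_2$ the solution of minimum norm. Then $\Gamma_2$ is bounded uniformly over $\theta^\dagger\in\mathcal K$. Let $\theta\in M\cap\mathcal K$ and $\delta=\theta-\theta^\dagger$. The constants in the next three displays are independent of $\kappa$.

Since $f(\theta)=f(\theta^\dagger)$, Taylor's formula gives
$$
\|J(\theta^\dagger)\delta\|+\|\delta-Q_\theta\delta\|\le C\|\delta\|^2 .
$$
Since $S(w)$ is injective throughout $\mathcal K$,
$$
\|\delta\|\le C\|\delta_w\|+C\|J(\theta^\dagger)\delta\|.
$$
Together with (C.5), these bounds give a radius $\rho_1>0$ such that
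$$
\langle\delta,Q_\theta V_{\Gamma_2}(\theta)\rangle\le-\|\delta_w\|^2+C\|\delta\|^3\le-c\|\delta\|^2\qquad\text{for }\|\delta\|\le\rho_1 .
$$
We take $\rho_1$ to be less than half the radius of $\mathcal K$.

The field $b_{\Gamma_1}$ is Lipschitz on $M\cap\mathcal K$ and vanishes at $\theta^\dagger$. For each $\kappa$ we can therefore choose $\gamma$ so large that $\Gamma=\Gamma_1+\gamma\Gamma_2$ satisfies
$$
\langle\delta,b_\Gamma(\theta)\rangle\le-\|\delta\|^2\qquad\text{for }\|\delta\|\le\rho_1 .
$$
The proof of Corollary 4.3 now applies with this $\mathcal K$ and $\rho_1$, and with $C_2=c_2=1$. The radius in (A.9) does not depend on $\kappa$, so $\theta_0$ is admissible for all large $\kappa$. $\square$
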